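# The Price of Ignoring Influence While Learning Recommendations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Meshram, Manjunath and Karamchandani studied a recommendation system (RS) that learns as if user interests were rigid, while its suggestions wear down the interest in some topics (type A) and build it up in others (type B). We determine how much this RS can gain by accounting for its influence. We compare the loss at a steady state of their algorithm with the long-run loss of the best policy that knows all parameters and may change its recommendation probabilities between sessions. With equal rewards, the loss is the user's search cost. We assume a cost $l^\kappa$, $\kappa>1$, for $l$ trials, and bounded rewards. We also assume constant upper and lower bounds on the intrinsic interests, the strength of influence, and the mean number of topics that a website displays.**

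**For every such user with $N\ge3$ topics, the worst-case ratio of the two losses is $\Theta(N)$ if all topics are of type A, $\Theta(N/\log N)$ if all are of type B, and infinite if both types occur. The lower bounds use two websites, on which the algorithm converges almost surely. The type-B upper bound rests on a sharp inequality: under any fixed strategy, the steady interest in a topic is $O(N/\log N)$ times the probability that a trial displays it.**

## I. Introduction

In the model of Meshram, Manjunath and Karamchandani [1], an RS suggests websites until one displays the topic that the user wants. The RS tunes its strategy by stochastic gradient ascent, and the topics displayed along the way change the user's interests. The RS is unaware of this second effect. The steady states of the interaction are explored numerically in [1].

The natural way to improve such an RS is to make it aware of its influence. We ask how large the improvement can be, and call its worst-case factor the *price of ignoring influence*. Under the assumptions of Section II, the order of the price depends only on the number $N\ge3$ of topics and on the types of influence that occur. It is $N$ for a user who tires of repeated topics and $N/\log N$ for one who warms to them. These upper bounds hold for any number of websites, however rare some topics are. For a user with topics of both types there is no finite bound.

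Our examples use one very rare topic. Searches for it dominate the cost, so the learner adopts whichever website covers it best. However, how often the user wants that topic depends on how the *other* topics are displayed, and the gradient does not see this dependence. The main technical work is to bound the effect for type B. There a long session passes interest to rarer topics, which produce still longer sessions, and the amplification could compound over many scales.

Section II states the model and the main theorem. Section III proves the upper bounds and Section IV constructs the matching examples. The longer proofs are in the Appendix.

### A. Literature Survey

The search model is due to Ioannidis and Massoulié [2]. Rewards and influence were added in [1], which gives no comparison with an influence-aware policy. Feedback between recommendations and interests has since been analyzed in other models [3]–[5]. Policies that plan for changing preferences are designed in [6]–[8]. The benefit of varying recommendations for a user who tires of them is familiar from [7].

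The closest general results concern performative prediction [9]. Brown, Hod and Kalemaj [10] bound the distance between a stable decision and the best fixed one for strongly convex Lipschitz losses and contractive dynamics. Such a bound is not uniform here, since the loss and its derivatives blow up as a topic becomes rare. Miller, Perdomo and Zrnic [11] show that stable points can be arbitrarily suboptimal in general. Farina and Perdomo [12] show that no-regret learners produce stable sequences. Their guarantee is relative to the distributions that the learner itself induces, whereas our benchmark may induce different ones. We know of no earlier upper or lower bound on the price in the model of [1].

Our ratio is modeled on the price of anarchy [13]. Its extension from steady states to learning trajectories follows the idea of [14].

## II. Model, Notation, and the Main Result

We first recall the model of [1]. There are $M$ websites and $N$ topics. Each showing of website $m$ displays topic $n$ with probability $p_{m,n}$, independently, and every topic is covered by some website. A strategy is a point of $\mathcal D_\epsilon=\{x:\sum_mx_m=1,\ x_m\ge\epsilon\}$, where $0<\epsilon\le1/M$.

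In a session the user draws a topic $I$ from the interest profile $\theta$. In each trial the RS draws a website from $x$, and the session ends when $I$ is displayed. The RS earns the reward $r_m$ of the last website and pays $T^\kappa$, where $T$ is the number of trials. Put $\rho_n=\rho_n(x)=\sum_mx_mp_{m,n}$. The net revenue is

$$F(x,\theta)=\sum_n\theta_n\big[R_n(x)-\phi(\rho_n)\big],\qquad R_n(x)=\frac{\sum_mr_mx_mp_{m,n}}{\rho_n},\tag{1}$$

where $\phi(\rho)=E[T^\kappa]$ for $T$ geometric with parameter $\rho$. The learning algorithm of [1] is

$$x(s+1)=\Pi_{\mathcal D_\epsilon}[x(s)+a(s)G(s)].\tag{2}$$

Here $\Pi$ is Euclidean projection. The feedback $G(s)$ has conditional mean $\nabla_xF(x(s),\theta(s))$ and bounded conditional second moment [1, Lemmas 3 and 4]. We use nothing else about it.

Let $\chi_n$ count the displays of topic $n$ in a session. The influence level of $n$ is $v_n=\xi_n\beta_n^{-\chi_n}$ for type A and $v_n=\xi_n(1-\beta_n^{-\chi_n})$ for type B. With $Z=\sum_nv_n$ and $w_n=v_n/Z$, the interests follow

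$$\theta(s+1)=(1-b(s))\theta(s)+b(s)w(s).\tag{3}$$

Both step sequences are positive, non-summable and square-summable. We take $b(s)\le1$ and nonincreasing.

Throughout, we fix $\kappa>1$ and $\Lambda\ge2$ and assume

$$\tfrac1\Lambda\le\xi_n\le1,\qquad1+\tfrac1\Lambda\le\beta_n\le\Lambda,\qquad\tfrac1\Lambda\le\sum_np_{m,n}\le\Lambda,\qquad0\le r_m\le\Lambda.\tag{4}$$

The experiments of [1], for comparison, have $\kappa=2.5$, $\beta_n=3$ and row sums equal to one. Unless we say otherwise, the positive constants $c,c_0,c_1,\dots$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $\Lambda$. Put $\gamma_n=1-1/\beta_n$ and $\gamma_0=1/(\Lambda+1)$, so that $\gamma_0\le\gamma_n\le1-\gamma_0$. Since $\chi_I=1$, we always have $1\lesssim Z\le N$.

Define the *loss* $L(x,\theta)=\max_mr_m-F(x,\theta)$. From $\rho|\phi'(\rho)|=E[T((T+1)^\kappa-T^\kappa)]$ and (4),

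$$\phi(\rho)\asymp\rho|\phi'(\rho)|\asymp\rho^{-\kappa},\qquad L(x,\theta)\asymp J(x,\theta):=\sum_n\theta_n\rho_n^{-\kappa}.\tag{5}$$

The conditional mean of $w$ is $\theta K_x$, where $K_x(i,n)=E[w_n\mid I=i]$ is a stochastic matrix.

*Lemma 1:* Let $\eta_{in}=\min(1,\rho_i/\rho_n)$ if $n$ is of type A, and $\eta_{in}=\min(1,\rho_n/\rho_i)$ if it is of type B. Then $\eta_{in}/N\lesssim K_x(i,n)\lesssim\eta_{in}$.

*Proof:* Topic $j$ first appears no later than topic $k$ with probability at least $\rho_j/(\rho_j+\rho_k)$. This gives the lower bound, because $v_n\gtrsim1$ when $\chi_n\le1$ for type A and when $\chi_n\ge1$ for type B.

For the upper bound in type B, use $w_n\lesssim\chi_n$ and Wald's identity $E[\chi_n\mid I=i]=\rho_n/\rho_i$. For type A, mark each display of $n$ independently with probability $\gamma_n$. Then $E[\beta_n^{-\chi_n}\mid I=i]$ is the probability that the session has no mark, which is at most $\rho_i/(\gamma_n\rho_n)$. ■

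Hence $K_x$ has a unique stationary distribution $\pi(x)$. A *steady state* is a rest point of the mean dynamics of (2) and (3):

$$\theta=\pi(x),\qquad\nabla_xF(x,\theta)\cdot(y-x)\le0\quad\text{for all }y\in\mathcal D_\epsilon.\tag{6}$$

A *policy* chooses $x(s)\in\mathcal D_\epsilon$ before session $s$, possibly at random. It knows all parameters, the history and $\theta(s)$. Its long-run loss is $\limsup_S\frac1S\sum_{s\le S}E\,L(x(s),\theta(s))$. Let $L^*$ be the infimum of this quantity over policies.

A *user* is specified by $\xi$, $\beta$, the types, $b$ and $\theta(1)$. The *price of ignoring influence* for that user is the supremum of $L(x,\theta)/L^*$ over all $(M,P,r,\epsilon)$ satisfying (4) and all their steady states.

*Theorem 1:* Let $\kappa>1$. For every user with $N\ge3$ topics satisfying (4), the price of ignoring influence is

1. $\Theta(N)$ if all topics are of type A;
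2. $\Theta(N/\log N)$ if all topics are of type B;
3. infinite if both types occur.

The next two sections prove this theorem.

## III. Limits on the Gain from Knowing the Influence

We bound the steady-state loss from above and the loss of every policy from below, in terms of

$$\rho^\star=\max_{y\in\mathcal D_\epsilon}\min_n\rho_n(y),\qquad\Psi=\min_{y\in\mathcal D_\epsilon}\sum_n\rho_n(y)^{1-\kappa}.$$

*Lemma 2:* There is a constant $c_0$ such that, for all $\theta$ and all $x,y\in\mathcal D_\epsilon$,

$$J(x,\theta)\le\nabla_xF(x,\theta)\cdot(y-x)+c_0\sum_{n:\ \rho_n(y)\le c_0\rho_n(x)}\theta_n\rho_n(x)^{-\kappa}.\tag{7}$$

*Proof:* Put $t_n=\rho_n(y)/\rho_n(x)$. Differentiating (1) gives

$$\nabla_xF\cdot(y-x)=\sum_n\theta_n\Big[t_n\big(R_n(y)-R_n(x)\big)+\rho_n|\phi'(\rho_n)|(t_n-1)\Big].$$

We have $t_n\le\rho_n^{-\kappa}$, so (4) and (5) bound the bracket below by $(c_1t_n-c_2)\rho_n^{-\kappa}$. For large $c_0$, the factor $c_1t_n-c_2$ is at least $1$ when $t_n>c_0$, and it is always at least $1-c_0$. ■

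For type B we also need to know how far the interest in a topic can exceed its exposure.

*Theorem 2:* Suppose that (4) holds and all $N\ge3$ topics are of type B. For every $x\in\mathcal D_\epsilon$ and every $n$,

$$\pi_n(x)\lesssim\frac N{\log N}\,\rho_n(x).$$

*Proof:* See Appendix B. ■

Section IV-B shows that this order is attained. The next lemma covers all policies, including those under which the interests never settle.

*Lemma 3:* If all topics are of type A, then $L^*\gtrsim(\rho^\star)^{-\kappa}/N$. If all are of type B, then $L^*\gtrsim\Psi$.

*Proof:* See Appendix C. ■

*Proof of the upper bounds in Theorem 1:* At a steady state the gradient term in (7) is nonpositive. For type A, let $y$ attain $\rho^\star$. The sum in (7) is then $O((\rho^\star)^{-\kappa})$. For type B, let $y$ attain $\Psi$. By Theorem 2, the $n$th term of the sum is $O(N/\log N)\,\rho_n(y)^{1-\kappa}$. In both cases (5) and Lemma 3 finish the proof. ■

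Under further conditions on the steps, the bounds apply to the algorithm whether or not it converges.

*Corollary 1:* Suppose that $a(s)$ is nonincreasing and $s\,a(s)\to\infty$. If all topics are of type A, the long-run loss of (2) is $O(N)L^*$. If all are of type B and $a(s)/b(s)\to0$, it is $O(N/\log N)L^*$.

*Proof:* See Appendix D. ■

## IV. Examples That Attain the Limits

Every example has two websites with equal rewards. Topic $N$ is rare:

$$p_{1,N}=2\delta,\qquad p_{2,N}=\delta.$$

The unspecified entries of each row are equal and make the row sum to one. Write $x^1=[1-\epsilon,\epsilon]$, $x^2=[\epsilon,1-\epsilon]$ and $\mathcal B=\{2,\dots,N-1\}$.

*Lemma 4:* Suppose that $p_{1,n}\ge\zeta>0$ and $p_{2,n}\ge\delta$ for all $n<N$. If $\delta$ is small enough in terms of $N,\zeta,\kappa,\Lambda$, then $(x^1,\pi(x^1))$ is the only steady state. The iterates (2), (3) converge to it almost surely, from every initial state and for any relative timescales.

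*Proof:* See Appendix D. ■

We let $\delta\to0$ with $N$ and $\zeta$ fixed, and $o(1)$ refers to this limit. The competing policies draw $x(s)$ independently from one distribution. For these, (3) shows that $E\theta(s)$ converges to the stationary distribution $\bar\pi$ of $\bar K=E K_x$. We repeatedly use the balance equation for a set $U$ of topics,

$$\sum_{i\notin U}\pi_iK(i,U)=\sum_{i\in U}\pi_iK(i,U^c).\tag{8}$$

In the first two examples we may assume that $N$ is large, since a single website gives ratio one.

### A. Type-A Influence

Set $p_{2,1}=\delta$ and $\epsilon=\delta$. Lemma 4 applies with $\zeta=1/N$. Let $U=\{1,N\}$.

We first show that *every* fixed strategy has $\pi_N\gtrsim1$. Topic $N$ has the smallest rate, so $K_x(i,N)\gtrsim1/N$ for all $i$. If $\rho_1\ge\sqrt\delta$, Lemma 1 gives $K_x(N,N)=1-o(1)$, and hence $\pi_N=1-o(1)$.

If $\rho_1<\sqrt\delta$, then $K_x(i,\mathcal B)=o(1)$ for $i\in U$, so $\pi(U)=1-o(1)$. Given $I=1$, the event $\chi_N\le1$ has probability at least $1/2$, and on it $w_N\gtrsim w_1+w_N$. Thus $K_x(1,N)\gtrsim1$ and $\pi_N\gtrsim\pi_1$. Every fixed strategy therefore has loss $\gtrsim\delta^{-\kappa}$.

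Under $x^2$ we have $\rho_1\le2\rho_N$. The same argument with the two topics exchanged gives $K_{x^2}(N,1)\gtrsim1$.

Next we show that $K_x(i,U)\lesssim1/N$ whenever $\rho_i\ge1/N$. Put $p=1/(N-2)$ and $\gamma=1-\gamma_0$. Mark each display independently with probability $\gamma$, and let $X$ count the topics of $\mathcal B\setminus\{i\}$ with no mark. Then $Z\gtrsim1+E[X\mid\text{trials}]$. Given $T$ and the websites shown, $X$ dominates a binomial variable with parameters $N-3$ and $(1-\gamma p)^T$. Jensen's inequality and the bound $E[1/(1+\mathrm{Bin}(k,q))]\le1/((k+1)q)$ give

$$K_x(i,U)\le2E[1/Z\mid I=i]\lesssim p\,E\big[(1-\gamma p)^{-T}\big]=\frac{p\rho_i}{\rho_i-\gamma p}\lesssim\frac1N.$$

Now choose $x^1$ or $x^2$ by a fair coin in each session. Then $\bar K(i,U)\lesssim1/N$ for $i\in\mathcal B$. The sessions that use $x^1$ give $\bar K(1,\mathcal B)\gtrsim1$, so (8) yields $\bar\pi_1\lesssim1/N$. The sessions that use $x^2$ give $\bar K(N,1)\gtrsim1$, so $\bar\pi_N\lesssim\bar\pi_1$. The loss is $O(\delta^{-\kappa}/N+N^\kappa)$, which proves part 1 of Theorem 1.

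*Remark 1:* The second website moves interest from the rare topic to topic 1, and the first releases it to the common topics. Tossing the coin once per session is better, by a factor of order $N$, than tossing any fixed coin once per trial.

### B. Type-B Influence

Set $\zeta=\epsilon=N^{-2}$ and $p_{1,n}=\zeta$ for $n\in\mathcal B$. We use the notation and estimates of Appendix A.

Under $x^1$, the topics in $\mathcal B$ share a rate $\rho\asymp N^{-2}$, and $D(t)\gtrsim N\min(1,\rho t)$. By (11), for $i\in\mathcal B$,

$$K_{x^1}(i,\mathcal B^c)\le2E[1/Z\mid I=i]\lesssim\int_0^\infty\frac{(1+z)e^{-z}}{1+N\min(1,z)}\,dz\lesssim\frac{\log N}N.$$

In any session the first trial displays a topic of $\mathcal B$ with probability $\gtrsim1/N$. In that event $\sum_{n\in\mathcal B}w_n\gtrsim1$, since only two topics lie outside $\mathcal B$. So (8) gives $\pi(\mathcal B)\gtrsim1/\log N$. Lemma 1 gives $K_{x^1}(i,N)\gtrsim N\delta$ for $i\in\mathcal B$. Hence $\pi_N\gtrsim\delta N/\log N$, and the steady-state loss is $\gtrsim\delta^{1-\kappa}N/\log N$.

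Under $x^2$, every $i<N$ has $\rho_i\asymp1/N$ and $\rho_{iN}\le2\delta\rho_i$, and $D(t)\gtrsim\min(t,N)$. By (11) and (13),

$$K_{x^2}(i,N)\lesssim\delta\,E\big[(1+\rho_i\tau)^2\mid I=i\big]\lesssim\delta.$$

Given $I=N$, topic 1 is displayed with probability at least $1/2$, and then $w_N\le1-c$. Hence $\pi_N(x^2)\lesssim\delta$, and $x^2$ has loss $O(\delta^{1-\kappa}+N^\kappa)$. This proves part 2.

### C. Both Types of Influence

Label the topics so that $1$ is of type A and $N$ is of type B. In this subsection constants may depend on $N$, and $\zeta$ is arbitrarily small. All transition estimates come from Lemma 1.

*1) Another topic, say 2, is of type B:* Set $p_{1,1}=\epsilon=\zeta$. Under both $x^1$ and $x^2$ we have $K(N,2)\gtrsim1$, so $1-\pi_N\gtrsim1$.

Under $x^1$, $K(i,1)\gtrsim1$ for $i<N$ and $K(1,N)\gtrsim\delta/\zeta$. Thus $\pi_1\gtrsim1$ and $\pi_N\gtrsim\delta/\zeta$. Under $x^2$, $K(i,N)\lesssim\delta$ for $i<N$, so $\pi_N\lesssim\delta$. The ratio of the losses is $\gtrsim1/\zeta$.

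*2) All topics except $N$ are of type A:* Set $p_{1,n}=\zeta$ for $n\in\mathcal B$ and $p_{2,1}=\epsilon=\delta$. Under $x^1$, $K(i,\mathcal B)\gtrsim1$ for $i<N$, so $\pi(\mathcal B)\gtrsim1-\pi_N$. Also $K(i,N)\gtrsim\delta/\zeta$ for $i\in\mathcal B$, and $1-K(N,N)\lesssim\delta/\zeta$. Hence $\pi_N\gtrsim1$, and the loss is $\gtrsim\delta^{-\kappa}$.

Now use $x^2$ with probability $\zeta$ and $x^1$ otherwise. Then $\bar K(i,1)\lesssim\zeta$ for $i\ne1$ and $\bar K(1,\mathcal B)\gtrsim1$, so $\bar\pi_1\lesssim\zeta$. The flow into topic $N$ is $O(\zeta\bar\pi_1+\delta/\zeta)$, while $\bar K(N,1)\gtrsim\zeta$. Hence $\bar\pi_N\lesssim\zeta$ for small $\delta$. The loss is $O(\zeta\delta^{-\kappa}+\zeta^{-\kappa})$, and the ratio is again $\gtrsim1/\zeta$.

This completes the proof of Theorem 1. ■

## V. Summary and Discussion

For superlinear costs and parameters satisfying (4), we have found the order of the largest factor by which the steady states of [1] can be improved. It is $N$ for type A, $N/\log N$ for type B, and unbounded for mixed users with at least three topics. Better optimization of the rigid-interest objective would not close these gaps. The proof of Lemma 4 shows that, in every example, the limiting strategy is the unique global optimum for the interests that it creates.

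These are worst-case results, and the examples need a very rare topic and a small floor $\epsilon$. Two questions remain open. One is the price for linear cost, $\kappa=1$. The other is whether the type-B bound holds along nonconvergent trajectories when the user adapts no faster than the RS.

## Appendix

### A. Estimates for One Type-B Session

Fix $x$, and let all topics be of type B. Let $\rho_{in}$ be the probability that a trial displays both $i$ and $n$, with $\rho_{ii}=\rho_i$. Put $\ell=\Lambda+2$. Topics are independent given the website. So a trial conditioned on the presence or absence of at most two specified topics displays at most $\ell$ topics on average. In particular,

$$\sum_n\rho_{in}\le\ell\rho_i,\qquad\sum_i\rho_{in}\le\ell\rho_n.\tag{9}$$

Place the trials at the points of a unit-rate Poisson process, and let $\tau$ be the time of the last trial. Given $I=i$, $\tau$ is exponential with rate $\rho_i$. Write $E_{i,t}$ for expectation given $I=i$ and $\tau=t$. Under this conditioning, the rejected trials form a Poisson process on $[0,t)$ that displays $n$ at rate $\rho_n-\rho_{in}$. The last trial is independent of them and is conditioned to display $i$. Define

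$$\alpha_n=\xi_n\gamma_n,\qquad D(t)=\sum_n\alpha_n(1-e^{-\rho_nt}).$$

The function $D$ is increasing and concave. By (4), $D(t)\asymp t$ on $(0,1]$ and $D(\infty)\asymp N$.

*Lemma 5:* For all $i,n,t$ and $k=1,2$,

$$E_{i,t}\frac1{Z+\ell}\gtrsim\frac1{1+D(t)},\tag{10}$$

$$E_{i,t}\big[Z^{-k}\mid\text{last trial}\big]\lesssim\Big(\frac{1+\rho_it}{1+D(t)}\Big)^k,\tag{11}$$

$$E_{i,t}w_n\ge\xi_n\big(1-e^{-\gamma_n(\rho_n-\rho_{in})t}\big)\,E_{i,t}\frac1{Z+\ell},\tag{12}$$

$$E_{i,t}w_n\le\alpha_n\rho_nt\,E_{i,t}\frac1Z+O\Big(\frac{\rho_{in}}{\rho_i}\cdot\frac{1+\rho_it}{1+D(t)}\Big).\tag{13}$$

*Proof:* Let $Y$ count the distinct topics in the rejected trials, and put $\mu=E_{i,t}Y$. By (9), $D(t)-\ell\rho_it\le\mu\lesssim D(t)$. Since $E_{i,t}Z\le\mu+\ell$, Jensen's inequality gives (10).

Mark each rejected trial that displays $n$ independently with probability $\gamma$. A Poisson variable conditioned to be positive is stochastically at most one plus an unconditioned copy. So conditioning on the existence of a mark is dominated by adding one independent rejected trial that displays $n$. That trial increases $Y$ and $Z$ by at most its number of topics. For decreasing convex $f$, Jensen's inequality therefore gives

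$$E_{i,t}[f(Z)\mid\text{some mark}]\ge E_{i,t}f(Z+\ell),$$

and likewise for $Y$. With $\gamma=\gamma_n$ we have $v_n\ge\xi_n\Pr(\text{some mark}\mid\text{trials})$. Taking $f(z)=1/z$ proves (12).

For (11) we use a Laplace transform argument in the style of [15]. Taking $\gamma=1$ and summing over $n$ gives $E[Ye^{-zY}]\ge\mu e^{-z\ell}E[e^{-zY}]$. Integrating the logarithmic derivative over $z\in[0,1]$ yields $Ee^{-Y}\le e^{-c\mu}$. Hence $\Pr(Y\le c\mu/2)\le e^{-c\mu/2}$, and so $E(1+Y)^{-k}\lesssim(1+\mu)^{-k}$. Now use $Z\gtrsim1+Y$ and $1+D(t)\le(1+\mu)(1+\ell\rho_it)$.

For (13), use $v_n\le\alpha_n\chi_n$. Weighting a Poisson count by its value adds one point, which cannot decrease $Z$. So the rejected trials contribute at most the first term. The last trial displays $n$ with probability $\rho_{in}/\rho_i$, and (11) bounds its contribution. ■

### B. Proof of Theorem 2

Let $I$ have distribution $\pi=\pi(x)$, so that $Ew_n=\pi_n$. Define

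$$W(t)=E\frac{\min(\tau,t)}{Z+\ell},\qquad V(t)=\frac{W(t)}{D(t)},\qquad Q(t)=\sum_n\xi_n(1-e^{-\gamma_n\rho_nt}).$$

The function $W$ is concave, with

$$W'(t)=E\Big[\frac1{Z+\ell};\,\tau>t\Big],\qquad W(t)-tW'(t)=E\Big[\frac\tau{Z+\ell};\,\tau\le t\Big].$$

We show that $V$ decreases up to an integrable error, and then that $V(\infty)\lesssim1/\log N$. To control the errors, put

$$u(t)=\max_i\pi_i\min(t,1/\rho_i),\qquad h(t)=\sup_{0<z\le t}\frac{u(z)}{D(z)},\qquad\lambda(t)=\log(2+D(t)).$$

Then $h(t)$ is finite, and

$$\pi_iz\le(1+\rho_iz)\,h(t)D(z)\qquad(0<z\le t).\tag{14}$$

*1) The contribution of short sessions.* We claim that

$$E[w_n;\tau\le t]\le\alpha_n\rho_n\big(W(t)-tW'(t)\big)+O\big(\rho_nh(t)\lambda(t)\big).\tag{15}$$

Apply (13) and $1/Z\le1/(Z+\ell)+\ell/Z^2$. This leaves two errors. By (11) and (14), the first is $O(\rho_n)$ times

$$E[\tau Z^{-2};\tau\le t]\lesssim h(t)\int_0^t\frac{\sum_i\rho_i(1+\rho_iz)^3e^{-\rho_iz}}{1+D(z)}\,dz\lesssim h(t)\int_0^t\frac{D'(z/2)}{1+D(z/2)}\,dz\lesssim h(t)\lambda(t).$$

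The second is at most a constant times

$$\sum_i\rho_{in}\,\pi_i\int_0^t\frac{(1+\rho_iz)e^{-\rho_iz}}{1+D(z)}\,dz.$$

Let $t_i=\min(t,1/\rho_i)$. On $[0,t_i]$ use $D(z)\ge zD(t_i)/t_i$, and beyond $t_i$ use $D(z)\ge D(t_i)$. The integral is $O(t_i\lambda(t)/D(t_i))$. Since $\pi_it_i\le h(t)D(t_i)$, (9) completes the proof of (15).

*2) A differential inequality.* Stationarity gives $\Pr(\tau>t)=\sum_ne^{-\rho_nt}Ew_n$. Since $\sum_nw_n=1$, this rearranges to

$$\sum_n(1-e^{-\rho_nt})\,E[w_n;\tau>t]=\sum_ne^{-\rho_nt}\,E[w_n;\tau\le t].\tag{16}$$

By (15), the right side is at most $D'(W-tW')+O(D'h\lambda)$. For the left side use (12), together with

$$\sum_n(1-e^{-\rho_nt})\,\xi_n\big(1-e^{-\gamma_n(\rho_n-\rho_{in})t}\big)\ge Q(t)-tD'(t)-\sum_n\rho_{in}t\,e^{-\gamma_0(\rho_n-\rho_i)t}.$$

Here $tD'$ bounds the effect of the factors $1-e^{-\rho_nt}$. The last sum bounds the effect of subtracting $\rho_{in}\le\rho_i$ in the exponent. By (11),

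$$E[1/Z;\,\tau>t,\,I=i]\lesssim\pi_i(1+\rho_it)e^{-\rho_it}/D(t).$$

So, by (14) and (9), the last sum contributes at most a constant times

$$h(t)\sum_{i,n}\rho_{in}(1+\rho_it)^2e^{-(1-\gamma_0)\rho_it}e^{-\gamma_0\rho_nt}\lesssim h(t)D'(\gamma_0t).$$

The terms $tD'W'$ on the two sides of (16) cancel, and we obtain

$$Q(t)W'(t)\le D'(t)W(t)+O\big(h(t)\lambda(t)D'(\gamma_0t)\big).\tag{17}$$

*3) Controlling $h$.* We have $E[w_n;\tau>t]\lesssim W'(t)\le W(t)/t$. Add this to (15) at time $\min(t,1/\rho_n)$, multiply by that time, and maximize over $n$. This gives

$$u(t)\lesssim W(t)+h(t)\lambda(t).\tag{18}$$

When $D(t)$ is small we use instead

$$u(t)\lesssim(1+D(t))\,W(t).\tag{19}$$

To prove (19), note from (10) that $E[\tau;\tau\le t]\lesssim(1+D(t))W(t)$. Let $n$ attain $u(t)$, and let $c_1\le1$ be a small constant. If $\rho_nt\ge c_1$, then $E[\tau;\tau\le t]\gtrsim\pi_n/\rho_n\ge u(t)$, as required. Otherwise $u(t)=\pi_nt$, and by (9),

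$$E[w_n;\tau\le t]\lesssim E[\chi_n;\tau\le t]\le\rho_nE[\tau;\tau\le t]+\ell\rho_nu(t).$$

Hence $u(t)\lesssim W(t)+E[\tau;\tau\le t]+c_1u(t)$, with a constant independent of $c_1$. Choosing $c_1$ small proves (19).

Put $\bar V(t)=\sup_{0<z\le t}V(z)$, and let $z\le t$. If $D(z)$ exceeds a large constant, (18) gives $u(z)/D(z)\le O(\bar V(t))+h(t)/2$. Otherwise (19) gives $u(z)/D(z)\lesssim\bar V(t)$. Therefore $h\lesssim\bar V$.

*4) Boundedness of $V$.* We have $Q\lesssim D$, and

$$Q-D=\sum_n\alpha_n\int_0^{\rho_nt}(e^{-\gamma_nz}-e^{-z})\,dz\ge\gamma_0\sum_n\alpha_n\int_0^{\rho_nt}ze^{-z}\,dz=\gamma_0(D-tD')\ge0.\tag{20}$$

Let $\omega(t)=\lambda(t)D'(\gamma_0t)/D(t)^2$. Rearranging (17) directly, and also after multiplying it by $D/Q$, gives

$$V'\le-\frac{(Q-D)W'}{D^2}+O(\bar V\omega),\qquad V'\le-\frac{(Q-D)VD'}{QD}+O(\bar V\omega).\tag{21}$$

Substitute $y=D(\gamma_0z)$ and use $\gamma_0D(z)\le y\le D(z)$. This shows that

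$$\int_t^\infty\omega(z)\,dz\lesssim\frac{\lambda(t)}{D(t)}\lesssim1\qquad(t\ge1).\tag{22}$$

Since $W(t)\le t$, we have $\bar V(1)\lesssim1$. By (21), $\bar V(t)\le\bar V(1)+O(\int_1^t\bar V\omega)$. Grönwall's inequality now gives $\bar V\lesssim1$ and $h\lesssim1$ everywhere.

Write $V_\infty=V(\infty)$. By (18) at $t=1/\rho_n$,

$$\pi_n/\rho_n\lesssim NV_\infty+\log N.$$

It remains to prove that $V_\infty\lesssim1/\log N$ for large $N$.

*5) The logarithmic factor.* Integrating (21) and using (20) gives

$$\int_1^\infty W'\,\frac{D-tD'}{D^2}\,dt\lesssim1,\qquad\int_1^\infty VD'\,\frac{D-tD'}{D^2}\,dt\lesssim1.\tag{23}$$

Since $(t/D)'=(D-tD')/D^2$, the first integral equals

$$E\Big[\frac1{Z+\ell}\Big(\frac\tau{D(\tau)}-\frac1{D(1)}\Big);\,\tau>1\Big].$$

Let $g(t)=\sum_n\pi_n\rho_ne^{-\rho_nt}$ be the density of $\tau$. By (10),

$$\int_1^\infty\frac{t\,g(t)}{D(t)^2}\,dt\lesssim1.\tag{24}$$

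We next bound $g$ from below. Equations (21) and (22) imply

$$V_\infty D(t)\le W(t)+O(\log N)\qquad(t\ge1).\tag{25}$$

From (12), $\pi_n\gtrsim E[(\rho_n-\rho_{In})\min(\tau,1/\rho_n)/(Z+\ell)]$. From (9), (11) and (14), $E[\rho_{In}\tau/Z]\lesssim\rho_n$. Thus $\rho_nW(1/\rho_n)\lesssim\pi_n+\rho_n$. Combining this with (25),

$$V_\infty\sum_{j:\,\rho_j\le\rho_n}\rho_j\ \lesssim\ V_\infty\,\rho_nD(1/\rho_n)\ \lesssim\ \pi_n+\rho_n\log N.$$

Multiply by $\rho_ne^{-\rho_nt}$ and sum over $n$. Every unordered pair of topics appears on the left, so

$$V_\infty D'(t)^2\lesssim g(t)+\frac{\log N}t\,D'(t/2).\tag{26}$$

Finally, write $D'/D=D'(D-tD')/D^2+t(D')^2/D^2$. Apply (25) to the first part and (26) to the second. For $t\ge1$,

$$V_\infty\frac{D'}D\lesssim VD'\,\frac{D-tD'}{D^2}+\frac{tg}{D^2}+\log N\,\frac{D'(t/2)}{D(t)^2}.$$

Integrate from the time at which $D=\sqrt N$ to infinity. The left side gives $\gtrsim V_\infty\log N$. By (23) and (24), the right side gives $O(1+N^{-1/2}\log N)$. Hence $V_\infty\lesssim1/\log N$. □

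### C. Proof of Lemma 3

Fix a policy, and write $\langle X\rangle=\sum_{s\le S}b(s)EX(s)\big/\sum_{s\le S}b(s)$. The sequence $b$ is nonincreasing and non-summable. Summation by parts therefore bounds $\limsup_S\langle J\rangle$ by the upper limit of the ordinary averages of $EJ$. By (5), it suffices to bound $\langle J\rangle$ from below for large $S$.

*1) Type A.* By the minimax theorem there is a distribution $q$ on topics with $\sum_nq_n\rho_n(x)\le\rho^\star$ for all $x\in\mathcal D_\epsilon$. Put $\mu=1/(\Lambda N)$ and

$$d(s)=\sum_nq_n\big(1-\theta_n(s)/\mu\big)_+.$$

An undisplayed topic has $w_n\ge\mu$, so $(1-w_n/\mu)_+\le\chi_n$. The conditional mean of $\chi_n$ is $\rho_n\sum_i\theta_i/\rho_i\le\rho_nJ^{1/\kappa}$. By convexity and (3),

$$Ed(s+1)\le(1-b(s))\,Ed(s)+b(s)\rho^\star E\big[J^{1/\kappa}\big].$$

Summing gives $\langle d\rangle\le\rho^\star\langle J\rangle^{1/\kappa}+o(1)$.

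When $d\le1/8$, the topics with $\theta_n<\mu/2$ have $q$-mass at most $1/4$. Those with $\rho_n>2\rho^\star$ have $q$-mass at most $1/2$. Some topic lies in neither set. So in every session

$$J\ge\tfrac\mu2(2\rho^\star)^{-\kappa}(1-8d).$$

For large $S$, either $\rho^\star\langle J\rangle^{1/\kappa}\ge1/20$ or $\langle d\rangle\le1/16$. Each alternative gives $\langle J\rangle\gtrsim(\rho^\star)^{-\kappa}/N$.

*2) Type B.* We first show that

$$K_x(i,n)\ge c\min(\rho_n,1/N).\tag{27}$$

Sessions whose first trial displays both $i$ and $n$ contribute at least $\rho_{in}\alpha_n/\ell$, by Jensen's inequality. Also $\tau\ge1$ with probability at least $1/e$, and then $1+D(\tau)\lesssim\min(\tau,N)$. So (10) and (12) give $K_x(i,n)\gtrsim\min(\rho_n-\rho_{in},1/N)$. The two bounds imply (27).

For a constant $H\ge1$, put $\sigma_n=\min(\rho_n,H/N)$ and $z_n=c\sigma_n/H$. By (27), the conditional mean $\bar w_n$ of $w_n$ is at least $z_n$. On the given instance, $z_n$ is bounded below by some $z_0>0$. Let $f(y)=\max(y,z_0)^{-\kappa}$. Since $(\theta_n-z_n)(f(z_n)-f(\theta_n))\ge0$,

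$$\theta_nz_n^{-\kappa}\ge z_n^{1-\kappa}-f(\theta_n)(\bar w_n-\theta_n).$$

The bounded quantity $\int_0^{\theta_n(s)}f$ has expected increment $b(s)E[f(\theta_n)(\bar w_n-\theta_n)]$, up to an error proportional to $b(s)^2$. These errors are summable, so $\langle f(\theta_n)(\bar w_n-\theta_n)\rangle\to0$. Using $\sigma_n\le\rho_n$, we get

$$\langle J\rangle\ge\Big\langle\sum_n\theta_n\sigma_n^{-\kappa}\Big\rangle-\Big(\frac NH\Big)^\kappa\ge\frac cH\,\Psi-\Big(\frac NH\Big)^\kappa-o(1).$$

Convexity and $\sum_n\rho_n\le\Lambda$ give $\Psi\ge\Lambda^{1-\kappa}N^\kappa$. Since $\kappa>1$, a large constant $H$ makes the right side $\gtrsim\Psi$. □

### D. Proofs of Corollary 1 and Lemma 4

*1) Tracking the interests.* In this step and the next, constants may depend on the instance. The entries of $K_x$ are at least some $k_0>0$, so $K_x$ contracts zero-sum vectors in the $1$-norm by a factor $1-k_0$. Coupling the trials shows that $K_x$ is Lipschitz in $x$, and therefore so is $\pi(x)$.

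The martingale tail $\nu(s)=\sum_{j\ge s}b(j)[w(j)-\theta(j)K_{x(j)}]$ tends to zero almost surely and in mean. The vector $\tilde\theta=\theta+\nu$ satisfies

$$\tilde\theta(s+1)=(1-b(s))\,\tilde\theta(s)+b(s)\big[\theta(s)K_{x(s)}+\nu(s)\big].\tag{28}$$

Consequently, for every $y\in\mathcal D_\epsilon$,

$$\|\tilde\theta(s+1)-\pi(y)\|_1\le(1-k_0b(s))\|\tilde\theta(s)-\pi(y)\|_1+b(s)\,O\big(\|\nu(s)\|+\|x(s)-y\|\big).\tag{29}$$

*2) Corollary 1.* We use the standard regret calculation [16]. Projection is nonexpansive, so for fixed $y$,

$$2a(s)\,G(s)\cdot(y-x(s))\le\|x(s)-y\|_2^2-\|x(s+1)-y\|_2^2+a(s)^2\|G(s)\|_2^2.$$

Divide by $2a(s)$, take expectations and sum over $s\le S$. The expected gradient terms in (7) total at most $O(1/a(S)+\sum_{s\le S}a(s))=o(S)$. For type A, the bound of Section III on the remaining sum holds for every $\theta$, which proves the claim.

For type B, apply (29) with $y=x(s)$, and note that

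$$E\|\pi(x(s+1))-\pi(x(s))\|_1=O(a(s))=o(b(s)).$$

It follows that $E\|\theta(s)-\pi(x(s))\|_1\to0$. So Theorem 2 applies to the sum in (7) with a vanishing expected error. □

*3) Lemma 4.* Take $\delta\le\zeta$. Every rate is then at least $\delta$, and Lemma 1 gives $K_x(i,N)\ge c\delta/N$ for all $x$ and $i$. Hence $\theta_N\ge c\delta/(2N)$ at every steady state. By (28), the same holds almost surely for all large $s$.

A topic with $p_{1,n}<p_{2,n}$ has $\rho_n\ge\zeta$. The rewards are equal, so for such $\theta$, all $x$, and small $\delta$,

$$\frac{\partial F}{\partial x_1}-\frac{\partial F}{\partial x_2}=\sum_n\theta_n|\phi'(\rho_n)|(p_{1,n}-p_{2,n})\ge\frac{c_1\delta^{1-\kappa}}N-c_2\zeta^{-\kappa-1}\ge1.$$

The constants here do not depend on $\epsilon$. Thus $x^1$ is the unique maximizer of $F(\cdot,\theta)$, and $(x^1,\pi(x^1))$ is the only steady state.

Put $z(s)=1-\epsilon-x_1(s)$. For all large $s$, (2) gives

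$$0\le z(s+1)\le\max\{0,\ z(s)-a(s)/2+e(s)\},$$

where $\sum_se(s)$ is an almost surely convergent martingale series. Since $\sum_sa(s)=\infty$, iterating shows that $z(s)\to0$. Finally, (29) with $y=x^1$ gives $\theta(s)\to\pi(x^1)$ almost surely. □
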